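# Catformers at Finite Width: Sharp Sensitivity with Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis et al. (2021) showed that the Catformer, a Transformer that concatenates its layer outputs, has sensitivity logarithmic in the depth $N$. Their calculation treats normalization as division by a constant and assumes idealized modules. We determine the sensitivity with multi-head softmax attention, nonlinear feedforward layers and per-token normalization. For ReLU it is $2\log N+O(1)$ at every fixed sequence length and attention temperature, uniformly over all widths and inputs. For other activations, one Gaussian integral decides whether a causal Catformer has bounded, logarithmic or polynomial sensitivity. We also find the gradient variance of each layer. Finally, causal ReLU pre-norm, RescaleNet and AdMin Transformers, which tie with the Catformer in the idealized calculation, have at least polynomial sensitivity at every fixed width $d\ge3$.

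## 1. Introduction

The sensitivity of a network measures how much its output moves when its parameters are perturbed by a small multiple of a fresh initialization. The main result of Davis et al. (2021) lists this quantity for a range of architectures. It is linear in depth for feedforward and post-norm networks, and logarithmic for pre-norm networks, RescaleNet, AdMin and the Catformer.

Their derivations assume that each module preserves variance and has sensitivity one with respect to its input, and that normalization divides by a deterministic constant. Softmax attention need not satisfy the first two assumptions, and the normalization used in practice does not satisfy the third. The calculation also leaves four architectures tied for first place.

We remove these assumptions and break the tie.

- Theorem 1 gives the growth of the Catformer's sensitivity, with error terms independent of every width.
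- Theorem 2 gives the second moment of the gradient of the final output with respect to each layer.
- Theorem 3 shows that, at equal module width, the other three architectures are asymptotically more sensitive.

*Table 1. Sensitivity at depth $N$. The last column is for causal softmax attention, ReLU, and module width $d\geq 3$.*

| Architecture | Idealized (Davis et al., 2021) | This paper |
|---|---|---|
| Pre-norm residual | $\Theta(\log N)$ | $\ge N^{1/(d-2)-o(1)}$ |
| RescaleNet, AdMin | $\Theta(\log N)$ | $\ge cN^{2/d}$ |
| Catformer | $\Theta(\log N)$ | $2\log N+O(1)$ |

## 2. Background

### 2.1. Architectures

The input is any sequence of unit vectors $x_{0,1},\dots,x_{0,L}\in\mathbb R^d$. Indices $a,b$ denote tokens. A Catformer computes

$$u_{n,a}=\frac{x_{n,a}}{|x_{n,a}|},\qquad y_n=F_n(u_{n-1};\theta_n),\qquad x_{n,a}=\mathsf{concat}[x_{n-1,a},y_{n,a}],$$

with $y_{n,a}\in\mathbb R^d$, and outputs $u_N$. The additive architectures replace the last equation as follows.

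- **Pre-norm:** $x_n=x_{n-1}+y_n$.
- **RescaleNet** (Shao et al., 2020), in the normalized form analyzed by Davis et al.: $x_n=\sqrt{1-1/n}\,u_{n-1}+y_n/\sqrt n$.
- **AdMin** (Liu et al., 2020): $x_n=\sqrt n\,u_{n-1}+y_n$.

### 2.2. Modules

Each module has the form $y_a=(dm)^{-1/2}Bz_a$, with $B\in\mathbb R^{d\times m}$ and hidden vector $z_a\in\mathbb R^m$.

**Attention ($n$ odd).** There are $H$ heads of dimension $k$, so $m=Hk$. A head with matrices $Q,K,V$ contributes $\sum_b p_{ab}Vu_b$ to $z_a$. Here $p_{a\cdot}$ is the softmax of the scores $\beta k^{-1/2}\langle Qu_a,Ku_b\rangle$, and $\beta>0$ is the inverse temperature. The softmax runs over $b\le a$ (*causal* attention) or over all $b$ (*full* attention).

**Feedforward ($n$ even).** Here $z_a=\phi(Wu_a)$, with any hidden width $m=h$.

All matrix entries are independent standard Gaussians. After rescaling, this is RMS normalization with fan-in initialization, unit gains and no biases. The usual attention scaling is $\beta=1$.

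The activation $\phi$ is continuous. Its derivative exists outside a finite set, and is bounded and Lipschitz on each remaining interval. With $g\sim\mathcal N(0,1)$, we normalize $\mathbb E\phi(g)^2=1$ and set

$$\chi=\mathbb E\phi'(g)^2,\qquad \zeta=\frac{\chi-1}{2},\qquad \lambda_n=\begin{cases}1&n\text{ odd},\\ \chi&n\text{ even}.\end{cases}$$

ReLU, leaky ReLU and the identity have $\chi=1$. GELU has $\chi\approx1.07$, tanh has $\chi\approx1.18$, and the sigmoid has $\chi\approx0.15$.

## 3. Sensitivity

**Definition 1 (Sensitivity; Davis et al., 2021).** Let $\tilde\theta$ be an independent copy of the parameters $\theta$. A dot denotes the derivative along $\theta+\delta\tilde\theta$ at $\delta=0$. The sensitivity is

$$\mathbb S_N=\frac1L\sum_a\mathbb E|\dot u_{N,a}|^2=\sum_{i=1}^N s_{i,N},\qquad s_{i,N}=\frac1L\,\mathbb E\|\nabla_{\theta_i}u_N\|_F^2 .$$

This is the gradient form of their definition. The derivatives exist almost surely. Their difference-quotient form gives the same value for the Catformer by dominated convergence: since $|x_{n,a}|\ge1$, local Lipschitz constants grow polynomially in $|\theta|$. Our lower bounds for additive networks transfer to that form by Fatou's lemma.

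**Theorem 1 (Catformer sensitivity).** *Suppose that either*

- **(C)** *attention is causal and $\chi<3/2$, or*
- **(F)** *attention is full, $\phi\ge0$ and $\chi\le1$.*

*Then there is $\gamma>0$ such that, as $N\to\infty$,*

$$\mathbb S_N=\begin{cases}\dfrac{3+\chi}{1-\chi}+O(N^{-\gamma})&\chi<1,\\[2mm] 2\log N+O(1)&\chi=1,\\[1mm] \Theta(N^{\zeta})&\chi>1.\end{cases}$$

*The exponent $\gamma$ and the implied constants depend only on $\phi,\beta,L$. They do not depend on the input or on $d,h,H,k\ge1$.*

Uniformity in width matters because Davis et al. shrink $d$ as the depth grows, in order to match parameter counts. The factor $2$ reflects the two weight matrices in series in each module.

**Theorem 2 (Gradient profile).** *Under the same hypotheses and with the same uniformity, for all $1\le i\le N$,*

$$s_{i,N}=\frac{1+\lambda_i}{i}\Big(\frac Ni\Big)^{\zeta}\big(1+O(i^{-\gamma})\big).$$

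For ReLU, layer $i$ therefore contributes about $2/i$, however many layers follow it. Both theorems also hold for LayerNorm with mean subtraction, when $d\ge2$ and the inputs are centered (Appendix C.2).

**Corollary 1.** *For every activation allowed in Section 2.2, the sensitivity of a causal Catformer is bounded if $\chi<1$, logarithmic if $\chi=1$, and between two positive powers of $N$ if $\chi>1$.*

**Theorem 3 (Additive architectures).** *Let attention be causal, and fix all widths with $d\ge3$. For every input,*

$$\mathbb S_N\ge cN^{\zeta+(2-\zeta)/d}\quad\text{(RescaleNet, AdMin)},\qquad \mathbb S_N\ge N^{\zeta+(1+\zeta)/(d-2)-o(1)}\quad\text{(pre-norm)},$$

*where $c>0$ does not depend on $N$. If $1\le\chi<3/2$, each therefore exceeds the Catformer's sensitivity by a positive power of $N$.*

**Scope.** These results concern initialization. The constants in Theorems 1 and 2 may be large when $L$ or $\beta$ is large. Theorem 3 compares equal module widths, at which the Catformer has more parameters. The gap it proves in the exponent is of order $1/d$, so it does not predict a large difference at present depths.

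## A. Related Work

**Wide Networks** Power laws for gradients in residual networks are familiar from mean field theory (Yang & Schoenholz, 2017; Doshi et al., 2023). Alekseev (2026) derives such laws for pre-norm Transformers, assuming large width, permutation-symmetric inputs and uniform attention. The role of $\chi$ in Theorem 1 is what this literature suggests. We prove it for concatenation without any of those approximations.

**Concatenation at Finite Width** The closest result on concatenation is by Littwin et al. (2020). For ReLU DenseNets on a single input, they bound the normalized variance of the tangent kernel independently of depth. The idea that concatenation keeps finite-width errors from accumulating is theirs. Their networks have neither attention nor data-dependent normalization, and their proof uses a path expansion specific to ReLU networks.

**Stochastic Transformers** Scardala et al. (2026) compute Jacobian growth rates for a continuous-depth additive Transformer started from identical tokens. The RescaleNet and AdMin exponent in Theorem 3 is the discrete counterpart of their second-moment rate, and we claim no novelty for its value. Pre-norm needs a different argument because the length of its residual stream fluctuates.

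**Token Alignment** Attention tends to align tokens, which suppresses query and key gradients (Noci et al., 2022). Wu et al. (2024) and Karagodin et al. (2024) prove alignment for masked attention, and we follow the latter in working along the causal order. A concatenated Gram matrix evolves like an urn process, so we use the martingale method standard for such processes (Pemantle, 2007). Alignment with high probability does not by itself bound sensitivity, because rare initializations could dominate the expectation. Propositions 2 and 3 together exclude this.

## B. Sensitivity Proofs

This section proves the three estimates behind Theorems 1 and 2. Constants depend only on $\phi,\beta,L$ and, where present, a moment order $p$.

For a tuple $v=(v_a)$, let $\Gamma(v)$ be its $L\times L$ Gram matrix and $|v|^2=\sum_a|v_a|^2$. For matrices, $\|\cdot\|$ is the largest absolute entry, and $J$ is the all-ones matrix. We write $\|\cdot\|_p$ for the $L^p$ norm of a random vector. Let $\bar P$ be the attention matrix when all scores are zero, and put

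$$\mathcal L_n(T)=\bar PT\bar P^\top\quad(n\text{ odd}),\qquad \mathcal L_n(T)=\chi T\quad(n\text{ even}).$$

Since $\bar P$ is stochastic,

$$\|\mathcal L_n(T)\|\le\lambda_n\|T\|,\qquad \mathcal L_n(J)=\lambda_nJ.\tag{1}$$

**Proposition 1 (Module rules).** *Fix unit vectors $u_a$ and vectors $v_a\perp u_a$, and let $\omega=\max_{a,b}|u_a-u_b|$. Let $y=F_n(u)$. Let $y'$ be its derivative in the input direction $v$, and $y^\circ$ its derivative in the parameter direction $\tilde\theta_n$.*

- ***Moments.*** *For every $p$, $\|y\|_p+\|y^\circ\|_p\le C_p$ and $\|y'\|_p\le C_p|v|$.*
- ***Linearization.*** *We have*
$$\mathbb E\Gamma(y')=\mathcal L_n(\Gamma(v))+O(\omega^{1/4}|v|^2),\qquad \mathbb E\Gamma(y^\circ)=(1+\lambda_n)J+O(\omega^{1/4}),$$
*and $\mathbb E\langle y_a,y_a'\rangle=O(\omega|v|)$.*
- ***Small balls.*** *For attention, $\mathbb P(|y_a|^2\le\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $u$ and all widths.*

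*Proof.* Let $X_j$ denote an average of $j$ independent squared standard Gaussians. This family has uniformly bounded moments of each order and is tight in $(0,\infty)$. For fixed $z$, the variable $|(dm)^{-1/2}Bz|^2$ has the law of $X_d|z|^2/m$.

The hidden coordinates are identically distributed. By Jensen's inequality, the moment bounds therefore reduce to a single coordinate, which we denote by $z_a$, with derivatives $z'_a,z_a^\circ$. Averaging over $B$ and $\tilde B$ also gives

$$\mathbb E\langle y'_a,y'_b\rangle=\mathbb Ez'_az'_b,\qquad \mathbb E\langle y^\circ_a,y^\circ_b\rangle=\mathbb Ez_az_b+\mathbb Ez^\circ_az^\circ_b,\qquad \mathbb E\langle y_a,y'_a\rangle=\mathbb Ez_az'_a .$$

Below, $g,\tilde g$ are independent standard Gaussian vectors.

**Feedforward.** With $g_a=\langle g,u_a\rangle$,

$$z_a=\phi(g_a),\qquad z'_a=\phi'(g_a)\langle g,v_a\rangle,\qquad z_a^\circ=\phi'(g_a)\langle\tilde g,u_a\rangle .$$

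The moment bounds are immediate. Outside an event of probability $O(\sqrt\omega)$, the point $g_a$ is more than $\sqrt\omega$ from every exceptional point of $\phi'$, and $|g_a-g_b|\le\sqrt\omega$. Hence $\|\phi'(g_a)-\phi'(g_b)\|_2=O(\omega^{1/4})$.

Since $v_a\perp u_a$, splitting $v_b$ along $u_a$ and $u_a^\perp$ gives

$$\mathbb E\big[\phi'(g_a)^2\langle g,v_a\rangle\langle g,v_b\rangle\big]=\chi\langle v_a,v_b\rangle .$$

Cauchy–Schwarz now yields the formula for $y'$. Likewise $\mathbb Ez_a^\circ z_b^\circ=\chi+O(\omega^{1/4})$, $\mathbb Ez_az_b=1+O(\omega)$, and $\mathbb Ez_az'_a=0$.

**Attention.** Here $z_a=\langle g,\bar u_a\rangle$, where $\bar u_a=\sum_bp_{ab}u_b$ is independent of $g$. For fixed vectors $w_1,w_2$, the variable $k^{-1/2}\langle Qw_1,Kw_2\rangle$ has $L^p$ norm $O(|w_1||w_2|)$. Softmax has bounded derivative, and replacing $u_b$ by $u_b-u_a$ in row $a$ of the scores leaves it unchanged. Thus, in every $L^p$,

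$$p_{ab}=\bar P_{ab}+O(\omega),\qquad p'_{ab}=O(|v|),\qquad p^\circ_{ab}=O(1).$$

Each row of a derivative of $(p_{ab})$ sums to zero. Therefore

$$\bar u_a'=\sum_bp_{ab}v_b+\sum_bp'_{ab}(u_b-u_a)=\sum_b\bar P_{ab}v_b+O(\omega|v|).$$

In the same way, $\bar u_a^\circ=O(\omega)$ and $\bar u_a=u_a+O(\omega)$. The moment and linearization claims follow from

$$z'_a=\langle g,\bar u'_a\rangle,\qquad z_a^\circ=\langle\tilde g,\bar u_a\rangle+\langle g,\bar u^\circ_a\rangle,\qquad \langle u_a,v_b\rangle=\langle u_a-u_b,v_b\rangle=O(\omega|v|).$$

**Small balls.** Given $Q$, the scores in row $a$ have the law of $\langle\sigma g,u_b\rangle$, where $\sigma^2=\beta^2|Qu_a|^2/k$ has the law of $\beta^2X_k$. So $\bar u_a=\nabla\Lambda(\sigma g)$, where $\Lambda(w)=\log\sum_be^{\langle w,u_b\rangle}$ and $b$ runs over the unmasked tokens.

The law of $|\bar u_a|$ depends on $u$ only through $\Gamma(u)$, so we may take $u_b\in\mathbb R^L$. The function $\Lambda$ is analytic and nonconstant, hence $\bar u_a\ne0$ almost surely. The conditional expectation of $e^{-t|\bar u_a|^2}$ is continuous in $(u,\sigma)$ and decreases to zero as $t\to\infty$. By Dini's theorem, it does so uniformly in $u$ and in $\sigma$ from any compact subset of $(0,\infty)$. Tightness of $X_k$ gives the small-ball property for $|\bar u_a|^2$.

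Finally, $|y_a|^2$ has the law of $X_d$ times an average of $H$ copies of $X_k|\bar u_a|^2$, with independent factors. If this average is at most $\varepsilon$, at least half of its terms are at most $2\varepsilon$. By Markov's inequality, this has probability at most $2\,\mathbb P(X_k|\bar u_a|^2\le2\varepsilon)$. Tightness of $X_d$ and $X_k$ finishes the proof. ∎

Until Appendix C.3 we consider the Catformer, and a dot refers to perturbing **only layer $i$**. Thus $\dot y_j=0$ for $j<i$, $\dot y_i=y^\circ$, and $\dot y_j=y'$ with $v=\dot u_{j-1}$ for $j>i$. Let $\mathcal F_n$ be generated by $\theta_j,\tilde\theta_j$ for $j\le n$. Put

$$r_{n,a}=|x_{n,a}|^2\ge1,\qquad \xi_{n,a}=\langle x_{n,a},\dot x_{n,a}\rangle,\qquad \omega_n=\max_{a,b}|u_{n,a}-u_{n,b}|.$$

Differentiating the normalization gives

$$\dot u_{n,a}=\frac{\dot x_{n,a}}{\sqrt{r_{n,a}}}-\frac{\xi_{n,a}}{r_{n,a}}u_{n,a},\qquad |\dot u_{n,a}|^2\le\frac{|\dot x_{n,a}|^2}{r_{n,a}}.\tag{2}$$

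**Proposition 2 (Polynomial moments).** *For either mask and any $\chi$, we have $\mathbb E|\dot x_n|^4\le Cn^C$ for all $1\le i\le n$.*

*Proof.* Let $\rho_n=\min_ar_{n,a}$. Concatenation gives $|\dot x_{n+1}|^2=|\dot x_n|^2+|\dot y_{n+1}|^2$. By the moment rule, (2) and Minkowski's inequality, there is a constant $c_1$ with

$$\mathbb E\big[|\dot x_{n+1}|^8\mid\mathcal F_n\big]\le e^{c_1/\rho_n}|\dot x_n|^8\qquad(n\ge i).$$

Put $Z_n=\exp(c_1\sum_{j=1}^{n-1}1/\rho_j)$. Then $\mathbb E[|\dot x_n|^8/Z_n]\le\mathbb E|\dot y_i|^8\le C$. Cauchy–Schwarz gives $\mathbb E|\dot x_n|^4\le C(\mathbb EZ_n)^{1/2}$.

By the small-ball rule, choose $t$ such that $\mathbb E[e^{-t|y_{j,a}|^2}\mid\mathcal F_{j-1}]\le e^{-2(c_1+2)}$ for odd $j$. At least half of the first $j$ layers are odd, so

$$\mathbb P(\rho_j\le j/t)\le Le^je^{-(c_1+2)j}=Le^{-(c_1+1)j}.$$

Let $\tau$ be the last $j\geq1$ with $\rho_j\le j/t$, or zero if there is none. Then $\mathbb Ee^{c_1\tau}\le1+L\sum_{j\ge1}e^{-j}$. Since $\rho_j\geq1$, we have $\sum_{j=1}^{n-1}1/\rho_j\le\tau+t(1+\log n)$. Hence $\mathbb EZ_n\le Cn^{c_1t}$. ∎

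**Proposition 3 (Alignment).** *Assume (C), (F), or $L=1$. There are $\gamma\in(0,1/4)$ and events $\mathcal E_n\in\mathcal F_n$ such that $\mathbb P(\mathcal E_n^c)\le C_pn^{-p}$ for every $p$, and on $\mathcal E_n$,*

$$\max_a|n/r_{n,a}-1|+\omega_n^{1/4}\le Cn^{-\gamma}.$$

*Proof.* For $n$ below a constant, take $\mathcal E_n$ empty. Otherwise let

$$M_j=\mathbb E[\Gamma(y_j)\mid\mathcal F_{j-1}],\qquad A_j=\sum_{l=1}^jM_l,\qquad \Delta=n^{2/3},$$

and let $\mathcal E_n$ be the event that $\|\Gamma(x_j)-A_j\|\le2\Delta$ for all $j\le n$. Gram matrices add under concatenation, so $\Gamma(x_j)-\Gamma(x_0)-A_j$ is a martingale. Its increments are bounded in every $L^p$. The Burkholder–Davis–Gundy inequality bounds its maximum by $C_p\sqrt n$ in $L^p$, which gives the probability estimate. The rest of the proof is deterministic on $\mathcal E_n$.

Each $M_j$ is positive semidefinite with diagonal at most one, and its diagonal equals one for even $j$. Fix an even $j$ with $16\Delta\le j\le n-2$, and write $A=A_j$. Then $j/2\le A_{aa}\le j$. Define

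$$c_{ab}=\frac{A_{ab}}{\sqrt{A_{aa}A_{bb}}},\qquad \delta_{ab}=1-c_{ab},\qquad e_{ab}=1-\frac{A_{ab}}j.$$

At both times $j$ and $j+1$ we have $\langle u_a,u_b\rangle=c_{ab}+O(\Delta/j)$. Moreover,

$$\delta_{ab}\le e_{ab}\ \text{ if }c_{ab}\ge0,\qquad e_{ab}=1+|c_{ab}|\frac{\sqrt{A_{aa}A_{bb}}}{j}\ \text{ if }c_{ab}<0.\tag{3}$$

Over the next two layers, $j-A_{j,ab}$ increases by

$$D_{ab}=(1-M_{j+1,ab})+(1-M_{j+2,ab}).$$

A feedforward layer has $M_{ab}=\kappa(\langle u_a,u_b\rangle)$. The Hermite expansion of $\phi$ gives $\kappa(c)=\sum_l\alpha_lc^l$, with $\alpha_l\ge0$, $\sum_l\alpha_l=1$ and $\sum_ll\alpha_l=\chi$ (see Daniely et al., 2016). So $\kappa$ is $\chi$-Lipschitz on $[-1,1]$, $\kappa(1)=1$, and $\kappa(c)\ge-|c|$. If $\phi\ge0$, then $\kappa\ge0$.

In each case we find a quantity $\Phi_j\le2j$ and a constant $\mu\in[1,2)$ such that

$$\Phi_{j+2}\le(1+\mu/j)\Phi_j+C\Delta/j.\tag{4}$$

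**Full attention.** Let $\delta=\max\delta_{ab}$ and $e=\max e_{ab}$. By Chebyshev's inequality, all scores of a head lie in $[-2\beta L,2\beta L]$ with probability at least $1/2$. Hence $\mathbb E\sum_lp_{al}p_{bl}\ge\eta$, where $\eta=e^{-4\beta L}/(2L)$. For attention,

$$1-M_{ab}=\sum_{l,l'}\mathbb E[p_{al}p_{bl'}]\,(1-\langle u_l,u_{l'}\rangle),$$

and the terms with $l=l'$ vanish. Up to $O(\Delta/j)$, therefore,

$$D_{ab}\le(1-\eta)\delta+\min(\delta,1)\le(1-\eta/2)\big(\delta+\min(\delta,1)\big).$$

Both cases of (3) give $\delta+\min(\delta,1)\le2e$. So (4) holds with $\Phi_j=je$ and $\mu=2-\eta$.

**Causal attention.** The first token attends only to itself, so $A_{11}=j$ and $D_{11}=0$. For $a\ge2$, the weight $p_{aa}$ is at most the sigmoid of the difference between scores $(a,a)$ and $(a,1)$. This difference changes sign under $K\mapsto-K$. Hence $\mathbb Ep_{aa}\le1/2$ at every temperature, and

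$$D_{1a}\le\tfrac12\delta_{1a}+\big(1-\kappa(c_{1a})\big)+\max_{b<a}\delta_{1b}+O(\Delta/j).$$

If $c_{1a}\ge0$, the first two terms total at most $(\chi+\frac12)e_{1a}$. If $c_{1a}<0$, then (3) gives $e_{1a}\ge1+|c_{1a}|/\sqrt2\ge\frac56\delta_{1a}$. In that case the first two terms total at most $\frac32\delta_{1a}\le\frac95e_{1a}$. With $\mu_0=\max(\chi+\frac12,\frac95)<2$, we obtain

$$D_{1a}\le\mu_0e_{1a}+\tfrac65\max_{b<a}e_{1b}+O(\Delta/j).$$

Choose $\vartheta\in(0,1)$ with $\mu=\mu_0+\frac65\vartheta<2$. Then (4) holds for $\Phi_j=j\max_a\vartheta^ae_{1a}$.

**Conclusion.** Iterate (4) from the first even $j_0\ge16\Delta$. A final odd step costs $O(1)$, so

$$\Phi_n\le C\Delta(n/\Delta)^{\mu/2}+C\sum_{j=j_0}^n\frac\Delta j\Big(\frac nj\Big)^{\mu/2}\le Cn^{1-\gamma_0},\qquad \gamma_0=\frac{2-\mu}6 .$$

For full attention this says $A_n/n=J+O(n^{-\gamma_0})$. For causal attention it gives the same estimate on the first row. Write $A_n/n$ as the Gram matrix of vectors $w_a$ with $|w_a|\le1=|w_1|$. Then $1-|w_a|$ and $|w_a-w_1|^2$ are $O(n^{-\gamma_0})$, so the estimate holds for all entries. For $L=1$ we have $A_n=n$, whatever $\chi$ is, and may take $\gamma_0=1/6$.

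Thus $\Gamma(x_n)/n=J+O(n^{-\gamma_0})$ and $\omega_n=O(n^{-\gamma_0/2})$. Take $\gamma=\gamma_0/8$. ∎

## C. Sensitivity Derivations

### C.1. Catformer

*Proof of Theorem 2.* For $n\ge i$, put

$$T_n=\mathbb E\Gamma(\dot x_n),\qquad U_n=\mathbb E\Gamma(\dot u_n),\qquad G_n=\prod_{j=i}^{n-1}\Big(1+\frac{\lambda_{j+1}}j\Big).$$

Then $s_{i,N}=\operatorname{tr}U_N/L$, and $G_n\geq1$ is nondecreasing. The $\lambda_j$ alternate with mean $1+\zeta$, so

$$G_n=(n/i)^{1+\zeta}e^{O(1/i)}.\tag{5}$$

Propositions 2 and 3 and Cauchy–Schwarz give, for every $p$,

$$\mathbb E\big[|\dot u_n|^2\mathbf 1_{\mathcal E_n^c}\big]\le\mathbb E\big[|\dot x_n|^2\mathbf 1_{\mathcal E_n^c}\big]\le C_pn^{-p}.\tag{6}$$

The linearization rule therefore yields

$$T_i=(1+\lambda_i)J+O(i^{-\gamma}),\qquad T_{n+1}=T_n+\mathcal L_{n+1}(U_n)+O\big(n^{-\gamma}\|U_n\|+n^{-3}\big).\tag{7}$$

**Upper bound.** The largest entry of a positive semidefinite matrix lies on its diagonal. So (2) and (6) give $\|U_n\|\le(1+Cn^{-\gamma})\|T_n\|/n+Cn^{-3}$. By (1) and (7),

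$$\|T_{n+1}\|\le\big(1+\lambda_{n+1}/n+Cn^{-1-\gamma}\big)\|T_n\|+Cn^{-3}.$$

The error terms are summable, so

$$\|T_n\|\le CG_n,\qquad \|U_n\|\le CG_n/n.\tag{8}$$

**Normalization.** We show that the radial term in (2) is negligible. We have $\xi_{n,a}=\sum_{j=i}^n\langle y_{j,a},\dot y_{j,a}\rangle$. The first summand is $O(1)$ in $L^2$. For $i<j\le n$, Proposition 1 with (6) and (8) gives

$$\big\|\langle y_{j,a},\dot y_{j,a}\rangle\big\|_2\le C\sqrt{G_n/j},\qquad \big\|\mathbb E[\langle y_{j,a},\dot y_{j,a}\rangle\mid\mathcal F_{j-1}]\big\|_2\le Cj^{-\gamma}\sqrt{G_n/j}.$$

The centered summands are orthogonal, and we add the conditional means by the triangle inequality. Hence

$$\|\xi_{n,a}\|_2\le C\sqrt{G_n}\big(\sqrt{1+\log n}+n^{1/2-\gamma}\big)\le C\sqrt{G_n}\,n^{1/2-\gamma}.$$

Using (2) on $\mathcal E_n$ and (6) on its complement, we get

$$\|\sqrt n\,\dot u_n-\dot x_n\|_2\le Cn^{-\gamma}\sqrt{G_n},\qquad\text{so}\qquad nU_n=T_n+O(n^{-\gamma}G_n).\tag{9}$$

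**Layer recursion.** Substituting (8) and (9) into (7) gives

$$T_{n+1}=T_n+\frac1n\mathcal L_{n+1}(T_n)+O(n^{-1-\gamma}G_n).$$

By (1), the matrices $(1+\lambda_i)G_nJ$ solve this recursion without its error term. The difference $E_n=T_n-(1+\lambda_i)G_nJ$ therefore satisfies

$$\frac{\|E_{n+1}\|}{G_{n+1}}\le\frac{\|E_n\|}{G_n}+Cn^{-1-\gamma}.$$

Since $\|E_i\|=O(i^{-\gamma})$, summing gives $\|E_N\|\le Ci^{-\gamma}G_N$. By (5) and (9),

$$U_N=\frac{1+\lambda_i}{i}\Big(\frac Ni\Big)^\zeta\big(J+O(i^{-\gamma})\big).$$

Taking the trace proves the theorem. ∎

*Proof of Theorem 1.* Since $1+\lambda_i=2+\zeta+(-1)^i\zeta$,

$$\mathbb S_N=N^\zeta\sum_{i=1}^N\big(2+\zeta+(-1)^i\zeta\big)\,i^{-1-\zeta}\big(1+O(i^{-\gamma})\big).$$

If $\zeta=0$, this is $2\log N+O(1)$.

If $\zeta>0$, the sum is bounded. All $s_{i,N}$ are nonnegative, so one sufficiently large fixed $i$ gives the matching lower bound.

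If $\zeta<0$, decrease $\gamma$ so that $\gamma<|\zeta|$. The alternating part of the sum is bounded, and the sum equals $(2+\zeta)N^{|\zeta|}/|\zeta|+O(N^{|\zeta|-\gamma})$. Finally, $(2+\zeta)/|\zeta|=(3+\chi)/(1-\chi)$. ∎

*Proof of Corollary 1.* Only $\chi\ge3/2$ remains. Proposition 2 and (2) give a polynomial upper bound. Under a causal mask, the first token evolves as a network with $L=1$. For that network Proposition 3, and hence the two proofs above, hold for every $\chi$. So $\mathbb S_N\ge cN^\zeta/L$ for large $N$. ∎

### C.2. Catformer with LayerNorm

Let $\Pi$ subtract the coordinate mean. Assume $d\ge2$ and $\Pi x_{0,a}=x_{0,a}$, and redefine $r_{n,a}=|\Pi x_{n,a}|^2$ and $u_{n,a}=\Pi x_{n,a}/\sqrt{r_{n,a}}$. Proposition 1 and the inequality in (2) are unchanged. The component of $x_{n,a}$ along the unit constant vector is

$$\nu_{n,a}=(n+1)^{-1/2}\sum_{j=1}^n\langle y_{j,a},\mathbf 1/\sqrt d\rangle.$$

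The summands and their derivatives are martingale differences, because $B$ and $\tilde B$ are centered. In particular $\|\nu_{n,a}\|_p\le C_p$. Three steps change.

- **Proposition 2.** Centering each block separately can only shorten the vector, so $r_{n,a}\ge1+\sum_{j\leq n}|\Pi y_{j,a}|^2$. The small-ball rule holds for $\Pi y_a$, with $\frac{d-1}dX_{d-1}$ in place of $X_d$.
- **Proposition 3.** Add to $\mathcal E_n$ the condition $\max_{j\le n,a}|\nu_{j,a}|\le n^{1/4}$. It fails with probability $O(n^{-p})$ for every $p$. Centering then changes each Gram entry by at most $\sqrt n\le\Delta$.
- **Estimate (9).** In (2), replace $\dot x$ by $\Pi\dot x$ and $\xi$ by $\xi-\nu\dot\nu$. Orthogonality and (8) give $\|\dot\nu_{n,a}\|_2\le C\sqrt{G_n/n}$. On $\mathcal E_n$, both changes are therefore absorbed by the error in (9).

Theorems 1 and 2 follow as before.

### C.3. RescaleNet and AdMin

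We turn to Theorem 3. From now on all layers are perturbed, and constants may depend on the widths. As in Corollary 1, it suffices to treat $L=1$. Attention is then a feedforward module with the identity activation. So every module has the form $y=(dm)^{-1/2}B\phi_n(Wu)$, with $\mathbb E\phi_n(g)^2=1$ and $\mathbb E\phi_n'(g)^2=\lambda_n$.

*Proof of Theorem 3 for RescaleNet and AdMin.* For $n\ge2$, both architectures obtain $u_n$ by normalizing $u_{n-1}+\varepsilon_ny_n$, where $\varepsilon_n^2=1/n+O(n^{-2})$. The modules are rotation invariant in law, and $\tilde\theta_n$ is centered and independent of everything else. Hence, with values in $[0,\infty]$,

$$\mathbb S_n=a_n\mathbb S_{n-1}+f_n,\qquad a_n=\mathbb E\left[\frac{|v+\varepsilon_ny'|^2}{|u+\varepsilon_ny|^2}-\frac{\langle u+\varepsilon_ny,v+\varepsilon_ny'\rangle^2}{|u+\varepsilon_ny|^4}\right].$$

Here $u,v$ are orthonormal, and $f_n$ is the contribution of $\tilde\theta_n$. We have $f_n>0$, because $\tilde B$ adds isotropic noise.

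The integrand is nonnegative. It is smooth in $(\varepsilon_ny,\varepsilon_ny')$ on the set $\varepsilon_n(|y|+|y'|)\le1/2$. So it is everywhere at least its second-order Taylor polynomial minus $C\varepsilon_n^3(|y|+|y'|)^3$. The constant term is one, the linear term has mean zero, and the coefficient of $\varepsilon_n^2$ is

$$|y'|^2-|y|^2+4\langle u,y\rangle^2-4\langle u,y\rangle\langle v,y'\rangle-\big(\langle u,y'\rangle+\langle v,y\rangle\big)^2 .$$

Since $\mathbb Eyy^\top=I/d$, $\mathbb Ey'y'^\top=\lambda_nI/d$ and $\mathbb Eyy'^\top=0$,

$$a_n\ge1+\frac1n\Big(\lambda_n-1+\frac{3-\lambda_n}d\Big)-Cn^{-3/2}.$$

The bracket alternates with mean $\zeta+(2-\zeta)/d$. For a large fixed $n_0$,

$$\mathbb S_N\ge f_{n_0}\prod_{n_0<n\le N}a_n\ge cN^{\zeta+(2-\zeta)/d}.\qquad∎$$

### C.4. Pre-norm Residual

*Proof of Theorem 3 for pre-norm.* Realize the input matrices as

$$W_n=g_nu_{n-1}^\top+W_n^*(I-u_{n-1}u_{n-1}^\top),$$

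with independent standard Gaussian $g_n$ and $W_n^*$. The independent pairs $(B_n,g_n)$ determine the forward pass. Let $\mathcal H$ be the $\sigma$-field they generate, and put

$$R_n=\frac{B_n\operatorname{diag}(\phi_n'(g_n)^2)B_n^\top}{dm},\qquad q_n=\frac{|\phi_n(g_n)|^2}m,\qquad \tau_n=\sum_{j\le n}q_j,\qquad r_n=|x_n|^2.$$

Then $\mathbb ER_n=\lambda_nI/d$, and almost surely $\tau_n=n+o(n^{2/3})$.

Let $\Sigma_n=\mathbb E[\dot x_n\dot x_n^\top\mid\mathcal H]$, $\sigma_n=\operatorname{tr}\Sigma_n$ and $w_n=\mathbb E[|\dot u_n|^2\mid\mathcal H]$. Averaging over $W_n^*$ and $\tilde\theta_n$ gives

$$\Sigma_n=\Sigma_{n-1}+(w_{n-1}+1)R_n+q_nI/d,\qquad w_n=\frac{\sigma_n-u_n^\top\Sigma_nu_n}{r_n}.\tag{10}$$

In particular $\sigma_n\ge\tau_n$, and these quantities depend only on the first $n$ pairs. Since $\mathbb S_N=\mathbb Ew_N$, it suffices to prove the claimed bound for $w_N$ almost surely.

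**Length of the stream.** Given $(g_j)$, the increments $y_j$ are independent $\mathcal N(0,q_jI/d)$. So $(x_n)$ has the law of $(x_0+Z(\tau_n)/\sqrt d)$, where $Z$ is an independent Brownian motion in $\mathbb R^d$. We claim that almost surely

$$r_N\le N^{1+o(1)},\qquad \sum_nr_n^{-2}<\infty,\qquad \liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^{N-1}\frac{\lambda_{n+1}}{r_n}\ge(1+\zeta)\frac d{d-2}.\tag{11}$$

The first claim follows from the law of the iterated logarithm.

For the second, $d\ge3$ gives $\mathbb E[r_n^{-5/4}\mid(g_j)]\le C\tau_n^{-5/4}$. This is summable, so $\sum r_n^{-5/4}$ and hence $\sum r_n^{-2}$ are finite.

For the third, Borel–Cantelli gives $\sup_{|t-n|\le n^{2/3}}|Z(t)-Z(n)|=o(\sqrt n)$. For the bounded Lipschitz function $f_M(x)=\min(|x|^{-2},M)$, it follows that

$$\sum_{n=1}^{N-1}\frac{\lambda_{n+1}}{n}f_M\Big(\frac{x_n}{\sqrt n}\Big)=(1+\zeta)\int_1^Nf_M\Big(\frac{Z(t)}{\sqrt{d\,t}}\Big)\frac{\mathrm dt}t+o(\log N).$$

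Apply the ergodic theorem to the stationary Ornstein–Uhlenbeck process $e^{-s/2}Z(e^s)$. Then let $M\to\infty$ and use $\mathbb E[d/|Z(1)|^2]=d/(d-2)$. This proves (11).

**Isotropy.** We use a standard form of martingale convergence: a series of independent centered variables with bounded variances, multiplied by predictable coefficients, converges almost surely on the event that the coefficients are square summable.

By (10), the traceless part of $\Sigma_n$ is $\sum_{j\le n}(w_{j-1}+1)R_j^0$, where the traceless part $R_j^0$ of $R_j$ is centered. Put $\ell_j=\sigma_{j-1}+j$. Then

$$\frac{w_{j-1}+1}{\ell_j}\le\frac1{r_{j-1}}+\frac1j,$$

which is square summable by (11). So $\sum_j(w_{j-1}+1)R_j^0/\ell_j$ converges. Kronecker's lemma and $\ell_n=O(\sigma_n)$ give $\Sigma_n/\sigma_n\to I/d$. Therefore

$$h_n:=\frac{w_n}{\sigma_n}=\frac{1-1/d+o(1)}{r_n}.$$

**Growth.** By (10) and $\log(1+t)\ge t-t^2$ for $t\geq 0$,

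$$\log\sigma_{n+1}-\log\sigma_n\ge h_n\operatorname{tr}R_{n+1}-(h_n\operatorname{tr}R_{n+1})^2.$$

We have $\sum h_n^2<\infty$. Hence $\sum h_n(\operatorname{tr}R_{n+1}-\lambda_{n+1})$ converges. The series $\sum(h_n\operatorname{tr}R_{n+1})^2$ also converges, because its conditional means are summable. By (11),

$$\log\sigma_N\ge\Big((1+\zeta)\frac{d-1}{d-2}-o(1)\Big)\log N .$$

Since $h_N\ge N^{-1-o(1)}$, we conclude that $w_N=h_N\sigma_N\ge N^{\zeta+(1+\zeta)/(d-2)-o(1)}$ almost surely. ∎
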